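\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mean}{mean}

\begin{document}

\title[Lacunary grids and holomorphic phase retrieval]
{Lacunary grids and holomorphic phase retrieval in a half-plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how sparse $U\subseteq(0,\infty)$ can be if bounded holomorphic functions on the right half-plane are to be determined, up to a constant phase, by their moduli on $U+i\Lambda$. The set $\Lambda\subseteq\R$ is uniformly discrete and avoids arithmetic progressions in a quantitative sense; for example, it may be periodic and contained in no progression. We prove that uniqueness holds if $U$ meets $[r,r(\log r)^\gamma]$ for all large $r$ and some $\gamma<1/2$. The exponent $1/2$ is sharp: for each $\gamma>1/2$ we construct such a set $U$ for which uniqueness fails with every uniformly discrete $\Lambda$. Both statements hold for Gabor phase retrieval in $L^2(\R_+)$. For these $\Lambda$, they replace Liehr's M\"untz condition $\sum_{u\in U}1/u=\infty$ by one that allows geometric and even factorial-type growth.
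\end{abstract}

\maketitle

\section{Introduction and results}

\subsection{General statement}

Let $H^\infty(\HH)$ be the space of bounded holomorphic functions on $\HH=\{\re z>0\}$. We write $F\sim H$ if two functions differ by a constant factor of modulus one. A set $\mathcal U\subseteq\HH$ is a \emph{uniqueness set for phase retrieval in} $H^\infty(\HH)$ if any $F,H\in H^\infty(\HH)$ with $|F|=|H|$ on $\mathcal U$ satisfy $F\sim H$.

Equality of moduli on two parallel lines makes $F/H$ periodic. This underlies the theorem of Mallat and Waldspurger that a Hardy function is determined by its modulus on the boundary and on one parallel line \cite{MW}; see also \cite{CP,We}. For entire functions, Liehr proved that the lines $\R+i\Lambda$ give uniqueness exactly when $\Lambda$ lies in no arithmetic progression \cite[Theorem 1.1]{Li}. He then discretized this theorem for a class of Laplace transforms: the grid $U+i\Lambda$ suffices if, in addition,
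\begin{equation}\label{eq:muntz}
\sum_{u\in U}\frac1u=\infty
\end{equation}
\cite[Theorem 1.3]{Li}. Condition \eqref{eq:muntz} serves to recover the modulus along each row of the grid separately. This suggests the following question.

\begin{quote}
\emph{If the rows have positive density and are used jointly, how large can the gaps between the columns be?}
\end{quote}

To answer it we need two definitions. For $\gamma>0$, call $U\subseteq(0,\infty)$ \emph{$\gamma$-dense} if
\[
U\cap[r,\,r(\log r)^\gamma]\neq\emptyset\quad\text{for all large }r.
\]
Next, let $\Lambda\subseteq\R$ be uniformly discrete, meaning that the distances between its points are bounded away from zero. If $\lambda_1<\dots<\lambda_n$ are the points of $\Lambda\cap[-r,r]$, put
\[
S_a(r)=\sum_{i=1}^{n-1}\dist(\lambda_{i+1}-\lambda_i,\,a\Z),\qquad a>0.
\]
The set $\Lambda$ lies in no arithmetic progression if and only if no $S_a$ vanishes identically. We call $\Lambda$ \emph{strongly non-arithmetic} if
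\begin{equation}\label{eq:sna}
\liminf_{r\to\infty}S_a(r)/r>0\quad\text{for every }a>0.
\end{equation}
For periodic sets the two properties coincide. An example is the perturbed progression $\{\beta(n+(-1)^np):n\in\Z\}$, with any $\beta>0$ and any irrational $p\in(0,1/2)$.

\begin{theorem}\label{thm:pos}
Let $\Lambda\subseteq\R$ be uniformly discrete and strongly non-arithmetic, and let $U$ be $\gamma$-dense for some $\gamma<1/2$. Then $U+i\Lambda$ is a uniqueness set for phase retrieval in $H^\infty(\HH)$.
\end{theorem}

Thus $U$ may be $\{k^2\}$, $\{2^k\}$, or $\{(k!)^\gamma\}$ with $0<\gamma<1/2$. The last set has only $O(\log r/\log\log r)$ points below $r$. Our second theorem shows that the exponent cannot be increased.

\begin{theorem}\label{thm:neg}
Let $U=\{u_1<u_2<\dots\}\subseteq(0,\infty)$ be of one of the following two kinds.
\begin{enumerate}
\item For some $\gamma>1/2$, we have $u_1=1$ and $u_{k+1}-u_k=\prod_{n=1}^k\lceil n^\gamma\rceil$. This set is $\gamma$-dense.
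\item The set $U$ is unbounded, and $u_{k+1}\geq u_k(\log u_k)^\gamma$ for some $\gamma>1$ and all large $k$.
\end{enumerate}
Then there is no uniformly discrete $\Lambda\subseteq\R$ for which $U+i\Lambda$ is a uniqueness set for phase retrieval in $H^\infty(\HH)$.
\end{theorem}

This threshold has no counterpart in linear sampling. Under \eqref{eq:sna}, the grid $U+i\Lambda$ violates the Blaschke condition for every unbounded $U$, so the complex values on it determine $F$. The obstruction in Theorem \ref{thm:neg} is again arithmetic: $U$ is a chain of finite pieces, each of which lies in a progression of large step. We do not decide the endpoint $\gamma=1/2$. Nor do we decide whether every sequence with $u_{k+1}/u_k\asymp k^\gamma$, $1/2<\gamma\le1$, fails.

The proof of Theorem \ref{thm:pos} starts from the reflection argument of \cite{MW,We,Li}. A sampled column at $u_j$, however, gives a reflection symmetry only up to an error $e^{-\delta u_j}$. We select a distant column $u_k$ whose reflection, after normalization, has exponential type at most $1/k$ on a large disc. We then move this reflected function towards the origin, one scale at a time, by approximate periods. The $j$-th step requires $u_{j+2}/k$ to be much smaller than $u_j$. The two consecutive gaps in this requirement account for the exponent $1/2$.

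\subsection{Gabor phase retrieval on a half-line}

Let $\varphi(t)=e^{-\pi t^2}$ and
\[
\mathcal Gf(x,\omega)=\int_\R f(t)\varphi(t-x)e^{-2\pi i\omega t}\,dt .
\]
A subset of $\R^2$ is a \emph{uniqueness set for Gabor phase retrieval in} $X\subseteq L^2(\R)$ if the values of $|\mathcal Gf|$ on it determine $f\in X$ up to $\sim$. Lattices never have this property in $L^2(\R)$ \cite{AW}, whereas suitable lattices have it for functions supported in a fixed bounded interval \cite{GL}. Recently, de Dios Pont, Greilhuber, Liehr and Taylor obtained uniformly discrete uniqueness sets for all of $L^2$ by a random selection of points in large annuli \cite{DGLT}. For product sets $(-U)\times\Lambda$ and the space $L^2(\R_+)$, the closest result known to us is \cite[Theorem 1.3]{Li}. The next theorem shows how far its hypothesis on $U$ can be relaxed.

\begin{theorem}\label{thm:gabor}
Let $\Lambda\subseteq\R$ be uniformly discrete, and consider Gabor phase retrieval in $L^2(\R_+)$.
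\begin{enumerate}
\item If $\Lambda$ is strongly non-arithmetic and $U$ is $\gamma$-dense for some $\gamma<1/2$, then $(-U)\times\Lambda$ is a uniqueness set.
\item If $U$ is as in Theorem \ref{thm:neg}, then $(-U)\times\Lambda$ is not a uniqueness set.
\item If all but finitely many points of $\Lambda$ lie in one arithmetic progression, and $U\subseteq[1,\infty)$ satisfies $\sum_{u\in U}1/u<\infty$, then $(-U)\times\Lambda$ is not a uniqueness set.
\end{enumerate}
\end{theorem}

Part (3) is a simple combination of ideas from \cite{AW,LK}. It shows that, once \eqref{eq:muntz} is dropped, the hypothesis on $\Lambda$ in \cite{Li} has to be strengthened.

\subsection{Cauchy wavelets}

Let $\mathcal H^2(\R)$ consist of the $f\in L^2(\R)$ whose Fourier transform $\hat f$ is supported in $\R_+$. Up to a constant, the Cauchy wavelet transform of order $p>0$ is
\[
\mathcal W_pf(b,a)=a^{p+1/2}\int_0^\infty\hat f(\xi)\,\xi^pe^{-2\pi\xi(a-ib)}\,d\xi .
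\]
Its modulus at two scales and all times determines $f\in\mathcal H^2(\R)$ up to $\sim$ \cite{MW}. Fully sampled results are known for bandlimited signals \cite{ABW1}, and for real signals with three wavelets \cite{ABW2}. The following statement uses one wavelet and no band limitation.

\begin{corollary}\label{cor:wav}
Let $p>0$, and let $\Lambda$ be uniformly discrete and strongly non-arithmetic. Then every $f\in\mathcal H^2(\R)$ is determined within $\mathcal H^2(\R)$, up to $\sim$, by $|\mathcal W_pf(\lambda,2^k)|$, $\lambda\in\Lambda$, $k\in\N$.
\end{corollary}

This sampling set is not separated in the hyperbolic metric, so the corollary does not address the question on hyperbolic lattices raised in \cite{ABW2}.

\section{Proof of Theorem \ref{thm:pos}}

We use the closed discs
\[
D(r)=\{|z|\le r\},\quad B(r)=\{|z-r|\le r/2\},\quad \Delta(r)=\{|z-2r|\le 7r/4\}.
\]
The average over a disc or a segment $E$ is denoted by $\mean_E$. In this section $C,C',\dots$ are absolute constants. For $u\in\R$ and a scalar or vector valued holomorphic $G$, put
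\[
\sigma_uG(z)=\overline{G(2u-\bar z)}.
\]
For $a,b\in\C^2$ let $a\wedge b=a_1b_2-a_2b_1$, so that $|a\wedge b|\le|a||b|$. The identity $(a\wedge c)b=(b\wedge c)a+(a\wedge b)c$ gives
\begin{equation}\label{eq:pl}
|b|\,|a\wedge c|\le|a|\,|b\wedge c|+|c|\,|a\wedge b|.
\end{equation}
This is the triangle inequality for the chordal distance $\chi(a,b)=|a\wedge b|/(|a||b|)$.

The first two lemmas are standard potential theory, put in the form we need. For the Riesz and Herglotz representations, see \cite{AG}.

\begin{lemma}\label{lem:pot}
There is an absolute constant $\kappa\in(0,1)$ such that the following holds for all $M,N\ge0$.
\begin{enumerate}
\item Let $\Omega$ be an open disc of radius $R$, let $K$ be the concentric closed disc of radius $3R/4$, and let $E\subseteq K$ be a disc or a segment of diameter at least $10^{-4}R$. Every superharmonic $w\geq0$ on $\Omega$ satisfies $\kappa\mean_Ew\le\inf_Kw$. In particular, if $\phi$ is holomorphic, $|\phi|\le e^N$ on $\Omega$ and $|\phi|\le e^{-M}$ on $E$, then $|\phi|\le e^{N-\kappa M}$ on $K$.
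\item Let $N\ge1$, and let $A,G,A'$ be holomorphic maps from $\{|z-r|<r\}$ to $\C^2$, bounded by $e^N$. Suppose that $\sup_{B(r)}|G|\geq e^{-N}$ and that $|A\wedge G|,|G\wedge A'|\le e^{-M}$ on $B(r)$. Then $|A\wedge A'|\le e^{4N-\kappa M}$ on $B(r)$.
\item Let $\phi$ be holomorphic and bounded by $e^N$ on $\HH\cap\{|z|<2s\}$, and let $|\phi|\le e^{-M}$ on $B(s)$. Then $|\phi|\le e^{N-\kappa Mr/s}$ on $B(r)$ for $0<r\le s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The function $w$ is a positive superposition of Poisson kernels and Green functions, so it suffices to treat these. Harnack's inequality handles the Poisson kernels, and the Green functions with pole outside the concentric disc of radius $7R/8$. For the other poles, the mean over $E$ is bounded above, and the infimum over $K$ below, by positive absolute constants. For the last assertion take $w=N-\log|\phi|$.

(2) Assume $A\wedge A'\not\equiv0$. The functions $w_1=2N-\log|A\wedge A'|$ and $w_2=N-\log|G|$ are nonnegative and superharmonic. By \eqref{eq:pl}, $w_1+w_2\geq M$ on $B(r)$. Applying (1) to each of them gives $\kappa M\le\inf_{B(r)}w_1+2N$.

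(3) We have $N-\log|\phi|\geq M\omega$, where $\omega$ is the harmonic measure of $B(s)$ in the half-disc. By Hopf's lemma and scaling, $\omega(z)\geq\re z/(Cs)$ for $|z|\le3s/2$.
\end{proof}

When applying (2), we call $G$ the \emph{middle map}.

\begin{lemma}\label{lem:riesz}
Let $\Phi:\HH\to\C^n$ be holomorphic, $|\Phi|\le1$ and $\Phi\not\equiv0$. There are $\tau\geq0$ and nonnegative functions $\eta(r),\varepsilon(r)$, tending to $0$ as $r\to\infty$, such that $|e^{\tau z}\Phi|\le1$ and
\[
\mean_{\Delta(r)}\big|\log|\Phi(z)|+(\tau+\eta(r))\re z\big|\le\varepsilon(r)\,r .
\]
Moreover, $\sum_k\varepsilon(u_k)<\infty$ whenever $u_k>0$ and $u_{k+1}/u_k\to\infty$.
\end{lemma}

\begin{proof}
Write $x=\re z$ and $\xi=\re\zeta$. The Riesz and Herglotz representations give
\[
-\log|\Phi(z)|=\tau x+\int_{\overline\HH}k(z,\zeta)\,d\mu(\zeta),\qquad
k(z,\zeta)=\frac1{2\xi}\log\Big(1+\frac{4x\xi}{|z-\zeta|^2}\Big).
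\]
Here $k=2x/|z-\zeta|^2$ when $\xi=0$, and $\mu\ge0$ satisfies $\int(1+|\zeta|^2)^{-1}d\mu<\infty$.

Let $z\in\Delta(r)$, so that $r/4\le x\le|z|\le4r$. For $|\zeta|>10r$ we have $k=2x|\zeta|^{-2}+O(r^2|\zeta|^{-3})$. For $|\zeta|\le10r$ we have $\mean_{\Delta(r)}k(\cdot,\zeta)\le C/r$. Indeed, $k\le2x/|z-\zeta|^2\le C/r$ if $\xi\le r/8$, and $k\le 4r^{-1}\log(1+Cr^2/|z-\zeta|^2)$ otherwise. We may therefore take
\[
\eta(r)=2\int_{|\zeta|>10r}\frac{d\mu}{|\zeta|^2},\qquad
\varepsilon(r)=C\int\min\Big(\frac1{r^2},\frac r{|\zeta|^3}\Big)\,d\mu .
\]
Both tend to zero by dominated convergence. The sum of the last integrand over $r=u_k$ is $O((1+|\zeta|^2)^{-1})$, which proves the final claim.
\end{proof}

Call $\Phi$ \emph{reduced} if it is as in Lemma \ref{lem:riesz} with $\tau=0$. In general, $e^{\tau z}\Phi$ is reduced. A reduced map satisfies
\begin{equation}\label{eq:red}
\mean_E(-\log|\Phi|)=o(r),\qquad r\to\infty,
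\end{equation}
uniformly over discs $E\subseteq\Delta(r)$ whose radius is at least a fixed multiple of $r$.

We next extract a map of very small exponential type. Recentering at a weighted maximum is in the spirit of Zalcman's lemma \cite{Za}. Here it matters that the new center is real.

\begin{lemma}\label{lem:start}
Let $\Phi:\HH\to\C^2$ be reduced, and let $u_k>0$ with $u_{k+1}/u_k\to\infty$. For infinitely many $k$, with $T=u_k$, there are a real $b$ with $|b|\le T/1000$, a holomorphic map $G$ on $D(T/4)$ and a scalar function $\psi$ such that
\begin{align}
&|G(0)|=1,\quad |G(z)|\le e^{|z|/k}&&\text{on }D(T/4),\label{eq:type}\\
&G(z-b)=\psi(z)\,\sigma_T\Phi(z),\quad|\psi(z)|\le e^{o(T)}&&\text{on }D(T/5).\label{eq:psi}
\end{align}
\end{lemma}

\begin{proof}
Let $\varepsilon=\varepsilon_0/k$, where $\varepsilon_0>0$ is a small absolute constant. Since $\sum\varepsilon(u_k)<\infty$, we have $\varepsilon(u_k)\le\varepsilon$ for infinitely many $k$. For such $k$ put
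\[
G_0(z)=e^{\eta(T)(2T-z)}\sigma_T\Phi(z).
\]
The mean of $\big|\log|G_0|\big|$ over $D(7T/4)$ is at most $\varepsilon T$. By subharmonicity, $\log|G_0|\le C\varepsilon T$ on $D(3T/2)$. Applying Lemma \ref{lem:pot}(1) to $C\varepsilon T-\log|G_0|$, we find a real $x_0$ with $|x_0|\le10^{-4}T$ and $\log|G_0(x_0)|\geq-C'\varepsilon T$.

Put $G_1(z)=e^{-A\varepsilon z^2/T}G_0(z)$, and let $b$ maximize $|G_1|$ on $[-T,T]$. Then
\[
-(C'+10^{-8}A)\varepsilon T\le\log|G_1(b)|\le C\varepsilon T-A\varepsilon b^2/T .
\]
Hence $|b|\le T/1000$ if $A$ is a large absolute constant. The subharmonic function $\log(|G_1|/|G_1(b)|)$ is at most $0$ on $[-T,T]$ and at most $C''\varepsilon T$ on $D(T)$. In the upper and lower half-discs, the harmonic measure of the arc is $O(|\im z|/T)$ for $|z|\le T/2$. So the function is at most $C'''\varepsilon|\im z|$ on $D(T/2)$. Take $\varepsilon_0=1/C'''$ and $G(z)=G_1(z+b)/|G_1(b)|$. The bound on $\psi$ holds because $\eta(T)$ and $\varepsilon$ tend to zero.
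\end{proof}

The next lemma transfers an approximate symmetry from $\Phi$ to a nearly parallel map. It also restores the accuracy of the approximation: the constant $\delta_1$ does not depend on $c$. This prevents losses from accumulating in the induction below.

\begin{lemma}\label{lem:one}
Let $\Phi:\HH\to\C^2$ be reduced, let $\delta,c>0$, and put $\delta_1=\kappa^3\delta/2$. There are $c',s,\theta>0$ such that the following holds for all large $u$. Let $G:\{|z|<2u\}\to\C^2$ be holomorphic and bounded by $e^N$, where $0\le N\le\theta u$. If
\[
|\Phi\wedge\sigma_u\Phi|\le e^{-\delta u}\quad\text{and}\quad|\Phi\wedge G|\le e^{-cu}\quad\text{on }B(u),
\]
then $|G\wedge\sigma_uG|\le e^{-c'u}$ on $B(u)$, and $|\Phi\wedge G|\le e^{N-\delta_1r}$ on $B(r)$ for $0<r\le su$.
\end{lemma}

\begin{proof}
Put $c_1=\kappa^2\min(c,\delta)/2$, $c'=\kappa c_1/2$ and $s=c_1/\delta<1$. Let $\theta$ be sufficiently small in terms of these numbers. By \eqref{eq:red}, for large $u$ the supremum of $|\Phi|$ on $B(u)$, and those of $|\sigma_u\Phi|$ on $B(u)$ and $B(su)$, are at least $e^{-\theta u}$. We use Lemma \ref{lem:pot}(1),(2) with $\theta u$ in the role of $N$.

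Part (2) with middle map $\Phi$, followed by part (1) on $\{|z|<2u\}$, gives
\begin{equation}\label{eq:full}
|\sigma_u\Phi\wedge G|\le e^{-c_1u}\quad\text{on }D(3u/2).
\end{equation}
Reflecting the hypothesis gives $|\sigma_u\Phi\wedge\sigma_uG|\le e^{-cu}$ on $B(u)$. Part (2) with middle map $\sigma_u\Phi$ now proves the first claim.

By part (3), $|\Phi\wedge\sigma_u\Phi|\le e^{-\kappa\delta su}$ on $B(su)$. Combine this with \eqref{eq:full}, using part (2) on $B(su)$ with middle map $\sigma_u\Phi$. We obtain $|\Phi\wedge G|\le e^{-\kappa^2\delta su/2}$ on $B(su)$. Another application of part (3) proves the second claim.
\end{proof}

Two approximate symmetries yield an approximate period.

\begin{lemma}\label{lem:two}
Let $0<2u\le u'\le\rho$, $\ell=\log(\rho/u)$, $N\geq1$ and $M\ge0$. Let $G:D(100\rho)\to\C^2$ be holomorphic and bounded by $e^N$, with $|G(b)|=1$ for some $b\in[-\rho,\rho]$. Suppose that $|G\wedge\sigma_aG|\le e^{-M}$ on $B(a)$ for $a=u$ and $a=u'$. Let $t\in2(u'-u)\Z$ with $|t|\le2\rho$, and put $\tilde G=G(\cdot+t)$. Then
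\[
|G\wedge\tilde G|,\ |\tilde G\wedge\sigma_u\tilde G|\le\exp\Big(C(N+\ell)-\frac M{C\ell}\Big)\quad\text{on }D(2\rho).
\]
\end{lemma}

\begin{proof}
Let $a\in\{u,u'\}$. The three circles theorem, with center $a$ and radii $a/2$, $20\rho$, $99\rho$, gives $|G\wedge\sigma_aG|\le e^{2N-M/(C\ell)}$ for $|z-a|\le20\rho$.

Recall Cartan's minimum modulus theorem \cite[Lecture 11]{Le}: if $g$ is holomorphic on $D(2eR)$ and $|g(0)|=1$, then $\log|g|\geq-C\log\max_{D(2eR)}|g|$ on $D(R)$, outside discs whose radii sum to at most $R/100$. Apply it, with center $b$ and $R=15\rho$, to the component of $G$ that is larger at $b$. We obtain $y_0\in[-\rho,\rho]$ such that $|G|\geq e^{-CN}$ on $I=[-10\rho,10\rho]+iy_0$. Consequently
\[
\chi(G(z),\sigma_aG(z))\le q:=e^{CN-M/(C\ell)},\qquad z\in I,\ |\re z|\le8\rho .
\]
The two reflections preserve the line containing $I$, and their composition is the translation by $d=2(u'-u)$. Hence $\chi(G(z),G(z+d))\le2q$ for $z\in I$ with $|\re z|\le6\rho$. Since $|t|/d\le e^\ell$, the triangle inequality gives $\chi(G,\tilde G)\le2e^\ell q$ on the part of $I$ where $|\re z|\le4\rho$. It follows that $\chi(\tilde G,\sigma_u\tilde G)\le5e^\ell q$ on the part where $|\re z|\le\rho$. Both determinants are thus at most $5e^{2N+\ell}q$ on $[-\rho,\rho]+iy_0$. Lemma \ref{lem:pot}(1) on $\{|z|<10\rho\}$ finishes the proof.
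\end{proof}

\begin{proposition}\label{prop:desc}
Let $0<\alpha<\beta<1/2$ and $\delta>0$. Let $\Phi:\HH\to\C^2$ be reduced. Suppose that $u_k>0$ and that, for all large $k$,
\begin{equation}\label{eq:hyp}
k^\alpha\le u_{k+1}/u_k\le k^\beta,\qquad|\Phi\wedge\sigma_{u_k}\Phi|\le e^{-\delta u_k}\ \text{ on }B(u_k).
\end{equation}
Then there are a unit vector $v\in\R^2$ and $c>0$ such that $|\Phi\wedge v|\le e^{-cu_j}$ on $B(u_j)$ for all large $j$.
\end{proposition}

\begin{proof}
Put $\delta_1=\kappa^3\delta/2$ and $c=\kappa^2\delta_1/8$, and take $c',s,\theta$ from Lemma \ref{lem:one}. Let $k$ be a large index supplied by Lemma \ref{lem:start}, let $T=u_k$, and let $G$ be the corresponding map. Write $G_b=G(\cdot-b)$. For $j\le k-2$ set
\[
\rho_j=\min(u_{j+2},T/1000),\qquad N_j=101\,u_{j+2}/j .
\]
Thus $\rho_j=u_{j+2}$ except for $j=k-2$, and always $\rho_j\geq u_{j+1}$. By \eqref{eq:type},
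\begin{equation}\label{eq:Gb}
|G_b|\le e^{N_j}\ \text{ on }D(100\rho_j)\quad\text{whenever }|b|\le\rho_j .
\end{equation}
We have $N_j=O(j^{2\beta-1}u_j)$ and $\beta<1/2$, so
\begin{equation}\label{eq:small}
N_j\log^3j=o(u_j).
\end{equation}
We claim that there is $j_0$, independent of $k$, with the following property. For every $j_0\le j\le k-2$ there is a real $b$ with $|b|\le\rho_j$ and
\begin{equation}\label{eq:ind}
\begin{aligned}
|\Phi\wedge G_b|&\le e^{-cu_j}&&\text{on }B(u_j),\\
|G_b\wedge\sigma_{u_{j+1}}G_b|&\le e^{-cu_j}&&\text{on }B(u_{j+1}).
\end{aligned}
\end{equation}

\textbf{Step 1: the case $j=k-2$.} Take $b$ from Lemma \ref{lem:start}. Lemma \ref{lem:pot}(3) gives $|\Phi\wedge\sigma_T\Phi|\le e^{-\kappa\delta T/20}$ on $B(T/20)$. By \eqref{eq:psi}, $|\Phi\wedge G_b|\le e^{-\kappa\delta T/40}$ there. Using \eqref{eq:Gb}, Lemma \ref{lem:pot}(3) and \eqref{eq:small}, we get
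\[
|\Phi\wedge G_b|\le e^{N_{k-2}-\kappa^2\delta r/2}\le e^{-cr}\quad\text{on }B(r),\qquad r\in\{u_{k-2},u_{k-1}\}.
\]
The choice $r=u_{k-2}$ is the first line of \eqref{eq:ind}. The second follows from Lemma \ref{lem:one} with $u=u_{k-1}$, since $c'u_{k-1}\geq cu_{k-2}$.

\textbf{Step 2: from $j$ to $j-1$.} Assume \eqref{eq:ind}. Each estimate in this step holds once $j$ exceeds a bound that is independent of $k$. Put
\[
u=u_j,\qquad u'=u_{j+1},\qquad r=u/\log^2j .
\]
Then $u_{j-1}\le r\le su$, and $N_j\log j=o(r)$ by \eqref{eq:small}. Lemma \ref{lem:one} gives $|G_b\wedge\sigma_uG_b|\le e^{-c'u}$ on $B(u)$, and
\begin{equation}\label{eq:a}
|\Phi\wedge G_b|\le e^{-\delta_1r/2}\quad\text{on }B(r).
\end{equation}
Let $t\in2(u'-u)\Z$ be nearest to $b$, and put $b'=b-t$. Then $|b'|\le u'=\rho_{j-1}$ and $|t|\le2\rho_j$. Apply Lemma \ref{lem:two} to $G_b$, with $\rho=\rho_j$, $N=N_j$ and $M=\min(c,c')u$. Here $\ell\le2\log j$, so $M/(\ell r)\to\infty$ while $N+\ell=o(r)$. Therefore
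\begin{equation}\label{eq:b}
|G_b\wedge G_{b'}|,\ |G_{b'}\wedge\sigma_uG_{b'}|\le e^{-\delta_1r}\quad\text{on }D(2\rho_j).
\end{equation}
Since $\delta_1r\geq cu_{j-1}$, this contains the second line of \eqref{eq:ind} for $j-1$ and $b'$.

We have $|G_b(b)|=1$. The three circles theorem with center $r$ and radii $r/2$, $2\rho_j$, $99\rho_j$ thus shows that $\sup_{B(r)}|G_b|\geq e^{-CN_j\log j}=e^{-o(r)}$. By \eqref{eq:a}, \eqref{eq:b} and Lemma \ref{lem:pot}(2) with middle map $G_b$,
\[
|\Phi\wedge G_{b'}|\le e^{-\kappa\delta_1r/4}\quad\text{on }B(r).
\]
Because $|b'|\le\rho_{j-1}$, the bound \eqref{eq:Gb} for $G_{b'}$ holds with index $j-1$. Lemma \ref{lem:pot}(3) and \eqref{eq:small} now yield
\[
|\Phi\wedge G_{b'}|\le\exp\big(N_{j-1}-\kappa^2\delta_1u_{j-1}/4\big)\le e^{-cu_{j-1}}\quad\text{on }B(u_{j-1}).
\]
This proves the claim.

\textbf{Step 3: passage to the limit.} Let $k\to\infty$ through the indices of Lemma \ref{lem:start}. By \eqref{eq:type} and the theorems of Montel and Liouville, a subsequence of the maps $G$ converges locally uniformly to a constant unit vector $v\in\C^2$. For fixed $j\geq j_0$, the numbers $b$ in \eqref{eq:ind} stay bounded. Hence $|\Phi\wedge v|\le e^{-cu_j}$ on $B(u_j)$, and $|v\wedge\bar v|\le e^{-cu_j}$. As $j$ is arbitrary, $v\wedge\bar v=0$. So a unimodular multiple of $v$ is real.
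\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Let $F,H\in H^\infty(\HH)$, not both zero, have equal moduli on $U+i\Lambda$. Multiply $(F+H,\,i(F-H))$ by a positive constant and an exponential to obtain a reduced map $\Phi$. Since $\Phi\wedge\overline\Phi$ is a multiple of $|F|^2-|H|^2$, we have
\begin{equation}\label{eq:real}
\Phi\wedge\overline\Phi=0\quad\text{on }U+i\Lambda .
\end{equation}

\textbf{Step 1: $\Phi$ is exponentially close to a fixed direction.} Choose $\alpha>0$ and $\beta$ with $\alpha+\gamma<\beta<1/2$. Start from a large $u_1\in U$, and choose $u_{k+1}\in U\cap[r,r(\log r)^\gamma]$ with $r=u_k(\log u_k)^\alpha$. Then
\[
(\log u_k)^\alpha\le u_{k+1}/u_k\le2(\log u_k)^{\alpha+\gamma}.
\]
Hence $k\le\log u_k=O(k\log k)$, and the first condition in \eqref{eq:hyp} follows.

By \eqref{eq:sna} with $a=1$, there is $\nu>0$ such that $\Lambda\cap[-u/2,u/2]$ has at least $\nu u$ points for large $u$. For large $u\in U$, the function $\Phi\wedge\sigma_u\Phi$ is bounded by $1$ on $\{|z-u|<u\}$, and by \eqref{eq:real} it has at least $\nu u$ zeros in $B(u)$. The Blaschke factor of each such zero has modulus at most $4/5$ on $B(u)$. So the second condition in \eqref{eq:hyp} holds with $\delta=\nu\log(5/4)$.

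Take $v$ from Proposition \ref{prop:desc} and put
\[
V=\Phi\wedge v,\qquad W=v_1\Phi_1+v_2\Phi_2 .
\]
If $V\equiv0$, then $(v_2-iv_1)F=-(v_2+iv_1)H$, so $F\sim H$.

\textbf{Step 2: $V$ vanishes.} Suppose that $V\not\equiv0$. By Proposition \ref{prop:desc} and \eqref{eq:red}, $V$ is not reduced. So $V=e^{-\tau z}V_0$, with $\tau>0$ and $V_0$ reduced. The function $W$ is reduced, since otherwise $|\Phi|^2=|V|^2+|W|^2$ would decay exponentially in $\re z$.

Let $u\to\infty$ in $U$, and put $Q=V_0\,\sigma_uW$. By \eqref{eq:real}, $V\overline W$ is real on the grid, that is,
\begin{equation}\label{eq:arg}
Q(u+i\lambda)\in e^{i\tau\lambda}\R,\qquad\lambda\in\Lambda .
\end{equation}
We have $|Q|\le1$ on $\{|z-u|<u\}$. By \eqref{eq:red}, $|Q(z_0)|\geq e^{-o(u)}$ at some $z_0\in B(u)$. Jensen's inequality shows that $Q$ has $o(u)$ zeros in $\Omega=\{|z-u|<3u/4\}$. Write $Q=\Pi e^{-g}$ on $\Omega$, where $\Pi$ is the Blaschke product for $\Omega$ with these zeros. Then $\re g\geq0$ and $\re g(z_0)=o(u)$. By Harnack's inequality, $g'=o(1)$ uniformly on $B(u)$.

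Along a straight line, the argument modulo $\pi$ of each factor of $\Pi$ has total variation at most $2\pi$. Hence there is a continuous real function $\vartheta$ on $[-u/2,u/2]$, of total variation $o(u)$, with $Q(u+iy)\in e^{i\vartheta(y)}\R$. Let $\lambda<\lambda'$ be consecutive points of $\Lambda$ in this interval. If $Q$ vanishes at neither $u+i\lambda$ nor $u+i\lambda'$, then \eqref{eq:arg} gives
\[
\dist\big(\lambda'-\lambda,\tfrac\pi\tau\Z\big)\le|\vartheta(\lambda')-\vartheta(\lambda)|/\tau .
\]
There are $o(u)$ other consecutive pairs, and each contributes at most $\pi/\tau$. Thus $S_{\pi/\tau}(u/2)=o(u)$ along $U$, which contradicts \eqref{eq:sna}.
\end{proof}

\section{Proof of Theorem \ref{thm:neg}}\label{sec:neg}

Fix a uniformly discrete set $\Lambda$, which we may assume to be nonempty. Constants may now depend on $U$ and $\Lambda$. We write $z=x+iy$ and $x_-=\max(-x,0)$. The counterexamples will lie in the range of the injective linear map
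\[
\mathcal A:L^2(\R_+)\to H^\infty(\HH),\qquad\mathcal Af(z)=\int_0^\infty f(t)\varphi(t)e^{-2\pi tz}\,dt .
\]
Let $\mathcal M$ be the algebra of entire functions $P$ that satisfy
\[
\log|P(z)|\le\omega(|z|)+Cx_-\log(2+|z|)
\]
for some $C$ and some nondecreasing $\omega\geq0$ with $\int_1^\infty\omega(r)r^{-2}dr<\infty$. We also use the function
\begin{equation}\label{eq:J}
J(z)=\frac{1-e^{-z}}z,\qquad J(0)=1,\qquad|J(z)|\le e^{x_-}\min(1,2/|z|).
\end{equation}
In the next lemma, the pair $P\pm i$ follows the pattern of \cite{AW}, where $P$ is an exponential. The multiplier is classical \cite{In1,LK}.

\begin{lemma}\label{lem:mult}
Let $P,\Psi\in\mathcal M$, with $P$ nonconstant and $\Psi\not\equiv0$. There are $f\not\sim h$ in $L^2(\R_+)$ such that $|\mathcal Af|=|\mathcal Ah|$ at every point of $\HH$ where $\Psi$ vanishes or $P$ is real.
\end{lemma}

\begin{proof}
After enlarging $\omega$, we have $|\Psi(P\pm i)|\le(1+|z|)^{-2}e^{\omega(|z|)+x_-^2/2}$, where $\omega$ is continuous, strictly increasing and unbounded, and its integral is still finite. For integers $n>\omega(1)$, define $r_n$ by $\omega(2er_n)=n$. Then $\sum1/r_n<\infty$. By \eqref{eq:J}, the entire function $E(z)=\prod_nJ(z/r_n)$ satisfies $E(0)=1$ and $|E(z)|\le Ce^{Cx_--\omega(|z|)}$. Therefore $F_\pm=E\Psi(P\pm i)$ satisfy $|F_\pm(z)|\le C(1+|z|)^{-2}e^{x_-^2}$.

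By Cauchy's theorem, $g_\pm(t)=\int_\R F_\pm(x+iy)e^{2\pi t(x+iy)}dy$ does not depend on $x$. Letting $x\to\infty$ shows that $g_\pm(t)=0$ for $t<0$. Taking $x=-\pi t$ gives $|g_\pm(t)|\le Ce^{-\pi^2t^2}$ for $t\geq0$. So $f=g_+/\varphi$ and $h=g_-/\varphi$ belong to $L^2(\R_+)$. Fourier inversion gives $\mathcal Af=F_+$ and $\mathcal Ah=F_-$. These have equal moduli at the required points, and their quotient $(P+i)/(P-i)$ is nonconstant.
\end{proof}

We split each column at a height $h_k$. The function $\Psi$ takes care of the two tails, and $P$ of the middle part.

\begin{lemma}\label{lem:tails}
Let $u_k,h_k>0$ satisfy $u_{k+1}/u_k\to\infty$ and $\sum u_k/h_k<\infty$, and let $k_0\in\N$. There is $\Psi\in\mathcal M\setminus\{0\}$ that vanishes at $u_k+i\lambda$, $\lambda\in\Lambda$, whenever $k<k_0$ or $|\lambda|>h_k$.
\end{lemma}

\begin{proof}
By Ingham's inequalities \cite{In2}, $(e^{i\lambda t})_{\lambda\in\Lambda}$ is a Riesz sequence in $L^2[0,L]$ for large $L$. The Laplace transforms of a bounded biorthogonal system are entire functions $g_\lambda$ with $|g_\lambda(z)|\le Ce^{Lx_-}$ and $g_\lambda(i\lambda')=\delta_{\lambda\lambda'}$ for $\lambda'\in\Lambda$. For large $k$ let $m=\lceil u_k\rceil$ and
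\[
\phi_k(z)=\sum_{\lambda\in\Lambda,\ |\lambda|>h_k}g_\lambda(z-u_k)\,J\Big(\frac{z-u_k-i\lambda}m\Big)^m .
\]
By \eqref{eq:J}, each term is at most $Ce^{(L+1)(u_k+x_-)}\min(1,2m/|y-\lambda|)^m$. So $\phi_k$ is entire, it equals $1$ at $u_k+i\lambda$ when $|\lambda|>h_k$, and $|\phi_k(z)|\le Cme^{(L+1)(u_k+x_-)}$. If $|z|\le h_k/2$, this bound improves by the factor $(4m/h_k)^{m-2}$. Since $h_k/u_k\to\infty$, we may increase $k_0$ so that, for $k\geq k_0$, we have $h_k\geq u_k$ and
\[
|\phi_k(z)|\le e^{C(u_k+x_-)}\ \text{ on }\C,\qquad|\phi_k(z)|\le e^{Cx_--u_k}\ \text{ on }D(h_k/2).
\]
The product $\Psi_0=\prod_{k\geq k_0}(1-\phi_k)$ is therefore entire, and $\Psi_0(0)\neq0$. Only $O(\log(2+r))$ of the $u_k$ lie below $r$, so
\[
\log|\Psi_0(z)|\le C\sum_{k:\,h_k<2|z|}u_k+C(1+x_-)\log(2+|z|).
\]
As $\int_0^\infty r^{-2}\sum_{h_k<2r}u_k\,dr=2\sum u_k/h_k<\infty$, we get $\Psi_0\in\mathcal M$. Finally, fix $\lambda_0\in\Lambda$ and multiply $\Psi_0$ by $(z-u_k-i\lambda_0)g_{\lambda_0}(z-u_k)$ for each $k<k_0$.
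\end{proof}

\begin{proposition}\label{prop:glue}
Let $0<u_1<u_2<\dots$ satisfy $u_{k+1}/u_k\to\infty$, and let $k_1<k_2<\dots$ be indices. Put $a_j=u_{k_j}$ and $d_j=u_{k_j+1}-u_{k_j}$, and suppose that
\[
u_k\in a_j+d_j\Z\quad\text{for }k_j\le k\le k_{j+1}.
\]
Suppose also that there are $h_k,\varepsilon_j>0$ with $\sup_j\varepsilon_j/\varepsilon_{j+1}<\infty$ and
\begin{equation}\label{eq:cost}
\sum_k\frac{u_k}{h_k}<\infty,\qquad\sum_{k<k_j}h_k\le\varepsilon_jd_j,\qquad\sum_j\varepsilon_j\log\frac{d_{j+1}}{d_j}<\infty .
\end{equation}
Then there are $f\not\sim h$ in $L^2(\R_+)$ with $|\mathcal Af|=|\mathcal Ah|$ on $\{u_k:k\in\N\}+i\Lambda$.
\end{proposition}

\begin{proof}
By Lemmas \ref{lem:mult} and \ref{lem:tails}, it suffices to find a nonconstant $P\in\mathcal M$ that is real at $u_k+i\lambda$ for all large $k$ and all $\lambda\in\Lambda$ with $|\lambda|\le h_k$.

\textbf{Step 1: parameters.} We have $a_j/d_j\to0$ and $d_{j+1}/d_j\to\infty$, and hence $\varepsilon_j\to0$. Let
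\[
Z_j=\{u_k+i\lambda:k<k_j,\ \lambda\in\Lambda,\ |\lambda|\le h_k\}.
\]
By \eqref{eq:cost}, $Z_j$ has $O(\varepsilon_jd_j)$ points, all of modulus $o(d_j)$. Choose positive integers $n_j\geq2\,\#Z_j$ with $n_j\asymp\varepsilon_jd_j$. There is $K\geq1$ with $n_{j-1}/d_{j-1}\le Kn_j/d_j$. In particular, $n_{j-1}=o(n_j)$. Put
\[
\rho=\frac1{2\pi K},\qquad A=2+\log\frac{40}\rho,\qquad R_j=\frac{\rho d_j}{100},\qquad\zeta_j(z)=e^{i\pi(z-a_j)/d_j}-1 .
\]
The function $\zeta_j$ is real on the vertical lines $\re z\in a_j+d_j\Z$.

Fix a large $j_0$ and set $P_{j_0}=\zeta_{j_0}$. For $j>j_0$ we construct $P_j$, a polynomial in $\zeta_j$ with real coefficients, such that
\begin{gather}
\log|P_j(z)|\le n_j(A+\pi|z|/d_j)\quad\text{on }\C,\label{eq:gr}\\
P_j=P_{j-1}\ \text{ on }Z_j,\qquad|P_j-P_{j-1}|\le e^{-n_j}\ \text{ on }D(R_j).\label{eq:ap}
\end{gather}
Note that \eqref{eq:gr} holds for $j=j_0$.

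\textbf{Step 2: changing the period.} Given $P_{j-1}$, put $n=n_j$ and
\[
g(w)=P_{j-1}\Big(a_j+\frac{d_j}{i\pi}\log(1+w)\Big),\qquad|w|<1 .
\]
Since $a_j\in a_{j-1}+d_{j-1}\Z$, the function $g$ is real on $(-1,1)$. For $|w|\le\rho$, the point at which $P_{j-1}$ is evaluated has modulus at most $\rho d_j$. Thus \eqref{eq:gr} gives
\[
\log|g|\le An_{j-1}+\pi\rho Kn\le n\quad\text{on }D(\rho).
\]
Moreover, $Z_j\subseteq D(R_j)$, and on $D(R_j)$ we have $|\zeta_j|\le\rho/20$ and $g\circ\zeta_j=P_{j-1}$.

Take as nodes the points of $\zeta_j(Z_j)$, their conjugates, and enough copies of $0$ to make $n$ nodes, counted with multiplicity. Let $p$ be the Hermite interpolation polynomial of $g$ at these nodes, of degree less than $n$. By symmetry, its coefficients are real. If $\Pi$ is the monic polynomial whose zeros are the nodes, then
\[
g(w)-p(w)=\frac1{2\pi i}\int_{|t|=\rho}\frac{\Pi(w)}{\Pi(t)}\,\frac{g(t)}{t-w}\,dt,\qquad|w|<\rho .
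\]
So $|g-p|\le\frac{20}{19}(\frac{2e}{19})^n\le e^{-n}$ on $D(\rho/20)$, and $P_j=p\circ\zeta_j$ satisfies \eqref{eq:ap}. Also $|p|\le e^{2n}$ on $D(\rho/20)$. By the maximum principle, $|p(w)|\le e^{2n}\max(1,20|w|/\rho)^n$ on $\C$. Together with $|\zeta_j(z)|\le2e^{\pi|z|/d_j}$, this proves \eqref{eq:gr}.

\textbf{Step 3: the limit.} By \eqref{eq:ap}, the $P_j$ converge to an entire function $P$, and $|P-P_j|\le1/2$ on $D(R_{j+1})$ for all $j\geq j_0$. The function $P_{j_0}$ takes the values $0$ and $-2$ at $a_{j_0}$ and $a_{j_0}+d_{j_0}$. Both points lie in $D(R_{j_0+1})$, so $P$ is nonconstant.

Let $j\geq j_0$, $k_j\le k<k_{j+1}$ and $\lambda\in\Lambda$ with $|\lambda|\le h_k$. The point $u_k+i\lambda$ belongs to $Z_l$ for all $l>j$. Hence $P(u_k+i\lambda)=P_j(u_k+i\lambda)$, which is real.

Finally, let $\omega(r)=\log^+\max_{D(r)}|P|$. By \eqref{eq:gr}, $\omega(r)\le C\varepsilon_jr$ for $R_j\le r\le R_{j+1}$. The last condition in \eqref{eq:cost} gives $\int_1^\infty\omega(r)r^{-2}dr<\infty$. So $P\in\mathcal M$.
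\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
We apply Proposition \ref{prop:glue}.

\textbf{Case 1.} Here $u_{k+1}/u_k\asymp k^\gamma$ and $\log u_k\asymp k\log k$. Hence $u_{k+1}\le u_k(\log u_k)^\gamma$ for large $k$, and $U$ is $\gamma$-dense. Each difference $u_{k+1}-u_k$ divides all later ones, so we may take $k_j=2^j$. Put
\[
h_k=j^2(2^j-k)^2u_k\quad\text{for }2^{j-1}\le k<2^j .
\]
Then $\sum u_k/h_k\le(\sum n^{-2})^2<\infty$. Since $d_j\asymp u_{2^j+1}$,
\[
\sum_{k<2^j}h_k\le j^2\sum_{k<2^j}(2^j-k)^2u_k\le Cj^2u_{2^j-1}\le C'j^22^{-2\gamma j}d_j .
\]
Take $\varepsilon_j=C'j^22^{-2\gamma j}$. We have $\log(d_{j+1}/d_j)=O(j2^j)$. The last series in \eqref{eq:cost} is therefore dominated by a multiple of $\sum j^32^{(1-2\gamma)j}$, which converges because $\gamma>1/2$.

\textbf{Case 2.} It suffices to treat a superset of $U$. Whenever $k$ is large and $u_{k+1}>u_k(\log u_k)^{3\gamma}$, insert the point $u_k(\log u_k)^\gamma$, and repeat. After relabeling,
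\[
(\log u_k)^\gamma\le u_{k+1}/u_k\le(\log u_k)^{3\gamma}
\]
for large $k$, so $\log u_k\asymp k\log k$. Take $k_j=j$; the progression condition is then automatic. Let $h_k=u_{k+1}$ and $\varepsilon_j=Cj^{-\gamma}$ with $C$ large. We have $u_k/h_k=O(k^{-\gamma})$, $\sum_{k<j}h_k=O(u_j)=O(j^{-\gamma}d_j)$ and $\log(d_{j+1}/d_j)=O(\log j)$. Since $\gamma>1$, condition \eqref{eq:cost} holds.
\end{proof}

\section{Proof of the consequences of Theorems \ref{thm:pos} and \ref{thm:neg}}

\begin{proof}[Proof of Theorem \ref{thm:gabor}]
As in \cite[Lemma 3.3]{Li}, expanding $\varphi(t+u)$ gives
\[
\mathcal Gf(-u,\lambda)=\varphi(u)\,\mathcal Af(u+i\lambda),\qquad f\in L^2(\R_+).
\]
Part (1) thus follows from Theorem \ref{thm:pos} and the injectivity of $\mathcal A$. Part (2) holds because the counterexamples of Section \ref{sec:neg} lie in the range of $\mathcal A$.

For (3), let $\Lambda\subseteq(a\Z+b)\cup\Lambda_0$, with $a>0$ and $\Lambda_0$ finite. The function $P(z)=e^{-\pi(z-ib)/a}$ belongs to $\mathcal M$ and is real on $\R+i(a\Z+b)$. The product
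\[
\Psi(z)=\prod_{\zeta\in U+i\Lambda_0}\Big(1-\frac{z^2}{\zeta^2}\Big)
\]
belongs to $\mathcal M$, because $\int_0^\infty\log(1+r^2/u^2)r^{-2}dr=\pi/u$. Lemma \ref{lem:mult} now gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wav}]
By the Cauchy--Schwarz inequality, the function
\[
F(z)=\int_0^\infty\hat f(\xi)\,\xi^pe^{-2\pi\xi(z+1)}\,d\xi
\]
belongs to $H^\infty(\HH)$. It depends linearly and injectively on $f$. The data determine $|F|$ on $\{2^k-1:k\in\N\}-i\Lambda$. The set $\{2^k-1:k\in\N\}$ is $\gamma$-dense for every $\gamma>0$, and $-\Lambda$ is strongly non-arithmetic. So Theorem \ref{thm:pos} applies.
\end{proof}

\end{document}
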